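\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\tb}{\tilde{\bm{\beta}}_T}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\X}{\mathbf{X}_T}
\newcommand{\Z}{\mathbf{Z}_T}
\newcommand{\uu}{\mathbf{u}_T}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Sm}{\mathcal{N}^{+}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Necessary and sufficient conditions for asymptotic normality of the time-domain generalized least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a regression whose errors form a linear process with spectral density $f_u$, fitted by generalized least squares with a working spectral density $f_v$. We determine all pairs $(f_u,f_v)$ for which the standardized estimator is asymptotically normal along every design with vanishing leverage. For independent, identically distributed, non-normal innovations, this happens if and only if $\log f_u$ is integrable, $f_v$ is positive almost everywhere, $f_v^2/f_u$ is bounded, and $f_u/f_v$ is completely nondeterministic. Sufficiency holds for martingale difference innovations and any number of regressors. Both densities may have zeros, poles and discontinuities. We also give an exact criterion for an individual design. In particular, when $\log f_u$ is integrable and the innovations are as above, the best linear unbiased estimator is asymptotically normal if and only if the largest variance of a fitted value tends to zero.
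\end{abstract}

\section{Introduction}

Let $\mathbf{x}_t=(x_{1t},\dots,x_{dt})^\top$, for $t\in[T]=\{1,\dots,T\}$, be deterministic regressors, and suppose that we observe
\[
Y_t=\mathbf{x}_t^\top\bb+U_t,\qquad\text{that is,}\qquad \mathbf{y}_T=\X\bb+\uu .
\]
The errors are a linear filter $U_t=\sum_{i\in\mathbb{Z}}\theta_iE_{t-i}$ of a white noise $\{E_t\}$ of unit variance. Write $f_u$ for their spectral density function (SDF) and $\Si_T$ for the covariance matrix of $\uu$.

An analyst who does not know $f_u$ chooses a working SDF $f_v$, with autocovariances $\eta_k=\int_{-\pi}^{\pi}e^{\iota k\omega}f_v(\omega)\dd\omega$, where $\iota=\sqrt{-1}$. With $\La_T=(\eta_{s-t})_{s,t\in[T]}$, the time-domain incorrectly-specified generalized least squares (IGLS) estimator is
\[
\tb=\tb(f_v)=(\X^\top\La_T^{-1}\X)^{-1}\X^\top\La_T^{-1}\mathbf{y}_T .
\]
A constant $f_v$ gives ordinary least squares (OLS), and $f_v=f_u$ gives the best linear unbiased estimator (BLUE).

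Put $s_{iT}^2=\sum_{t\le T}x_{it}^2$, $\mathbf{S}_T=\operatorname{diag}(s_{1T},\dots,s_{dT})$ and $\Z=\X\mathbf{S}_T^{-1}$. The classical theory uses the conditions of Grenander (1954).
\begin{description}
\item[{[Gren1]}] $s_{iT}\to\infty$ for each $i$.
\item[{[Gren2]}] $x_{iT}/s_{iT}\to0$ for each $i$.
\item[{[Gren3]}] For each $k\ge0$, the matrix $\mathbf{S}_T^{-1}\sum_{t\le T-k}\mathbf{x}_t\mathbf{x}_{t+k}^\top\mathbf{S}_T^{-1}$ has a limit $\mathbf{R}(k)$.
\item[{[Gren4]}] The limit $\mathbf{R}(0)$ exists and is non-singular.
\end{description}
Under them, $\mathbf{R}(k)=\int e^{\iota k\omega}\dd\mathbf{H}(\omega)$ for a positive semidefinite matrix measure $\mathbf{H}$ on the circle.

Amemiya (1973) proved, for autoregressive models, that
\begin{equation}\label{eq:classical}
\mathbf{S}_T(\tb-\bb)\law\mathrm{N}(\mathbf{0},\mathbf{C}_v),\quad
\mathbf{C}_v=2\pi\Big[\int\frac{\mathrm{d}\mathbf{H}}{f_v}\Big]^{-1}\int\frac{f_u}{f_v^2}\dd\mathbf{H}\,\Big[\int\frac{\mathrm{d}\mathbf{H}}{f_v}\Big]^{-1}.
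\end{equation}
Nguyen (2019, Thm.~1) obtained \eqref{eq:classical} under [Gren1]--[Gren4] and the following assumptions.
\begin{description}
\item[{[Ngu1]}] The $E_t$ are independent, $\sum|\theta_i|<\infty$, and $f_u$ has no zero.
\item[{[Ngu2]}] The $E_t^2$ are uniformly integrable.
\item[{[Ngu3]}] The SDF $f_v$ is continuous and has no zero.
\item[{[Ngu4]}] $\sum_{k\ge1}k|\eta_k|<\infty$.
\end{description}
The aim there was to approach the theorem of Hannan (1973) for the frequency-domain estimator. That theorem allows martingale difference innovations and zeros of $f_u$, and does not need [Ngu4]. Nguyen's proof bounds the absolute row sums of $\La_T^{-1}$. No such bound holds when a continuous $f_v$ has a zero, as it does for a non-invertible moving average.

In this article we find exactly which pairs $(f_u,f_v)$ give asymptotic normality. Theorem~\ref{thm:main} states three conditions that are necessary and sufficient for the standardized estimator to be asymptotically normal along all designs with vanishing leverage. No regularity of either SDF is assumed in advance. One of the conditions, complete nondeterminism of the ratio $f_u/f_v$, prevents the innovations at the two ends of the sample from dominating the estimator. Theorem~\ref{thm:design} gives a necessary and sufficient condition for an individual design. Theorem~\ref{thm:spectral} proves \eqref{eq:classical} itself under assumptions that have all three features of Hannan's theorem just listed, and that also admit long memory.

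We now describe related work. For OLS with independent errors, exact conditions for normality are due to Eicker (1963) and Huber (1973); Theorem~\ref{thm:design} extends Huber's leverage criterion. For OLS with stationary errors, see Hannan (1973), Caron and Dede (2018) and Caron (2019). Central limit theorems for weighted sums of dependent variables appear in Hannan (1979), Peligrad and Utev (1997) and Abadir et al.\ (2014). As is usual in that literature, we reduce normality to negligibility of the coefficients of the innovations. The difficulty for IGLS is that the weights are known only as the solution of a Toeplitz system, which may be ill conditioned.

The covariance in \eqref{eq:classical} belongs to the theory of pseudo-best estimators (Ibragimov and Rozanov, 1978, Ch.~VII). Regression with long-memory errors is studied by Yajima (1991), Dahlhaus (1995), Robinson and Hidalgo (1997) and Hallin et al.\ (1999). Ginovyan (2026) treats the variance of the BLUE of a mean for wide classes of spectra. We know of no earlier characterization of the pairs $(f_u,f_v)$ that give a normal limit.

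Complete nondeterminism was defined by Sarason (1978) and characterized through Hardy space theory by Bloomfield, Jewell and Hayashi (1983). Its link with kernels of Toeplitz operators is classical, and Lemma~\ref{lem:kernel} is a two-weight form of that link. Our use of translations and weak limits in Lemma~\ref{lem:core} is borrowed from the limit operator approach to finite sections (Rabinovich, Roch and Silbermann, 2004). The counterexamples are built by a gliding hump construction.

Section~2 contains the theorems and their proofs. Section~3 gives examples and consequences, including the case of an estimated $f_v$. Auxiliary lemmas are collected in the Appendix.

\section{Main results}

From now on, $f_v$ is any even, non-negative, integrable function that is not zero almost everywhere (a.e.). The errors always satisfy the following two assumptions.
\begin{description}
\item[{[Lin1]}] $U_t=\sum_{i\in\mathbb{Z}}\theta_iE_{t-i}$, with real $\theta_i$ and $0<\sum\theta_i^2<\infty$.
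\item[{[Lin2]}] The sequence $\{E_t\}$ is adapted to a filtration $\{\mathcal{F}_t\}$, $\mathbb{E}(E_t|\mathcal{F}_{t-1})=0$, $\mathbb{E}(E_t^2|\mathcal{F}_{t-1})=1$, and the $E_t^2$ are uniformly integrable.
\end{description}
Both $\Si_T$ and $\La_T$ are then positive definite. Gaussian errors make $\tb$ exactly normal, so converse statements will also assume:
\begin{description}
\item[{[Lin3]}] The $E_t$ are independent and identically distributed, and are not normal.
\end{description}

A \emph{design} is a sequence of matrices $\X\in\mathbb{R}^{T\times d_T}$ that have full column rank for all large $T$. The rows and the dimension may change with $T$. Its leverage is
\[
h_T=\max_{t\in[T]}\mathbf{x}_t^\top(\X^\top\X)^{-1}\mathbf{x}_t .
\]
The Grenander conditions imply that $h_T\to0$ (Lemma~\ref{lem:gren}). We call $\tb$ \emph{asymptotically normal} along the design if, for every sequence of non-zero $\mathbf{c}_T\in\mathbb{R}^{d_T}$,
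\begin{equation}\label{eq:AN}
\mathbf{c}_T^\top(\tb-\bb)\big/\var(\mathbf{c}_T^\top\tb)^{1/2}\law\mathrm{N}(0,1).
\end{equation}
For fixed $d$, this is equivalent to $\var(\tb)^{-1/2}(\tb-\bb)\law\mathrm{N}(\mathbf{0},\mathbf{I}_d)$.

Let $z=e^{\iota\omega}$ and $\mathrm{d}m=\mathrm{d}\omega/2\pi$. For a function $g$ on the circle and a weight $\rho\ge0$, write
\[
\hat g(k)=\int gz^{-k}\dd m,\qquad \|g\|_*=\sup_{k\in\mathbb{Z}}|\hat g(k)|,\qquad \|g\|_\rho^2=\int|g|^2\rho\dd m .
\]
The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the usual norms of vectors and sequences. Let $\Ha^p$ be the Hardy spaces, and let $\Ha^2(\rho)$ be the closure in $L^2(\rho)$ of the polynomials in $z$. The Smirnov class $\Sm$ consists of the boundary functions $g_1/g_2$ with $g_1,g_2\in\Ha^\infty$ and $g_2$ outer.

Our three conditions are as follows.
\begin{description}
\item[{[Spec1]}] $\log f_u$ is integrable, and $f_v>0$ a.e.
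\item[{[Spec2]}] $f_v^2\le Cf_u$ a.e., for some constant $C$.
\item[{[Spec3]}] The ratio $r=f_u/f_v$ is \emph{completely nondeterministic}: the only $G\in L^2(r)$ with $G\in\Sm$ and $\overline G\in z\Sm$ is $G=0$.
\end{description}
When $r$ and $\log r$ are integrable, [Spec3] has its usual meaning: the closed linear spans of the past and of the future of a process with SDF $r$ intersect only in zero. It always holds when $f_v/f_u$ is integrable. Indeed, the Cauchy--Schwarz inequality then gives $G\in L^1$. Hence $G\in\Ha^1$ and $\overline G\in z\Ha^1$ by Lemma~\ref{lem:hardy}, and all Fourier coefficients of $G$ vanish.

Set $\Theta=\sum_i\theta_iz^{-i}$, $\varphi=|\Theta|^2=2\pi f_u$ and $\psi=2\pi f_v$. We identify $w\in\mathbb{R}^T$ with the polynomial $\sum_tw_tz^{t-1}$. Then
\begin{equation}\label{eq:dictionary}
w^\top\uu=\sum_{k\in\mathbb{Z}}\widehat{\Theta w}(k)E_{k+1},\qquad
\var(w^\top\uu)=\|w\|_\varphi^2,\qquad
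(\La_Tw)_t=\widehat{\psi w}(t-1).
\end{equation}
Whenever $\psi g\in L^1$, let $\La_\infty g$ be the sequence $\{\widehat{\psi g}(t-1)\}_{t\ge1}$. Every $\mathbf{c}$ can be written as $\X^\top\La_T^{-1}\X\mathbf{b}$, and then
\begin{equation}\label{eq:contrast}
\mathbf{c}^\top(\tb-\bb)=w^\top\uu,\qquad\text{where }\La_Tw=\X\mathbf{b}.
\end{equation}
The next lemma transfers negligibility from the right-hand side of this Toeplitz system to the coefficients of the innovations. It needs no bound on $\La_T^{-1}$.

\begin{lem}\label{lem:core}
Assume [Spec1] and [Spec3], and that $f_v^2/f_u$ is integrable. Let $w_n\in\mathbb{R}^{T_n}$ satisfy $\sup_n\|w_n\|_\varphi<\infty$. Then $\|\Theta w_n\|_*\to0$ if and only if $\|\La_{T_n}w_n\|_\infty\to0$.
\end{lem}

\begin{proof}
If $\|\Theta w_n\|_*\to0$, then Lemma~\ref{lem:mult}, with the multiplier $\psi/\Theta\in L^2$, gives $\|\La_{T_n}w_n\|_\infty\le\|\psi w_n\|_*\to0$.

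Now let $\|\La_{T_n}w_n\|_\infty\to0$, and suppose that $|\widehat{\Theta w_n}(k_n)|\ge\delta>0$ along a subsequence. Put $g_n=z^{-k_n}w_n$. Its Fourier coefficients are supported in $[a_n,b_n]=[-k_n,T_n-1-k_n]$, and
\begin{equation}\label{eq:window}
\max_{a_n\le j\le b_n}|\widehat{\psi g_n}(j)|\to0 .
\end{equation}
Pass to a further subsequence along which $g_n\to g$ weakly in $L^2(\varphi)$, and along which each of $a_n$ and $b_n$ is either constant or tends to $+\infty$ or $-\infty$.

The functional $g\mapsto\int\Theta g\dd m$ is continuous on $L^2(\varphi)$, so $g\ne0$. The functionals $g\mapsto\widehat{\psi g}(j)$ are also continuous, because $\psi^2/\varphi\in L^1$. By \eqref{eq:window}, $\widehat{\psi g}(j)=0$ for every $j$ that eventually lies in $[a_n,b_n]$. We show that $g=0$ in each possible case, using the fact that closed subspaces are weakly closed.
\begin{enumerate}
\item If $a_n\to+\infty$, then $g\in\bigcap_{a\ge0}z^a\Ha^2(\varphi)$. This space is $\{0\}$ by [Spec1] and Lemma~\ref{lem:hardy}(ii). If $b_n\to-\infty$, the same argument applies to $\overline g$.
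\item If $a_n\to-\infty$ and $b_n\to+\infty$, then $\psi g=0$. Since $\psi>0$ a.e., $g=0$.
\item If $a_n=a$ and $b_n\to+\infty$, then $z^{-a}g\in\Ha^2(\varphi)$ and $\La_\infty(z^{-a}g)=0$. Lemma~\ref{lem:kernel} gives $g=0$.
\item If $a_n\to-\infty$ and $b_n=b$, then $z^b\overline g\in\Ha^2(\varphi)$. The $j$th Fourier coefficient of $\psi z^b\overline g$ is the conjugate of $\widehat{\psi g}(b-j)$, which vanishes for $j\ge0$. Lemma~\ref{lem:kernel} again gives $g=0$.
\item If $a_n=a$ and $b_n=b$, then $g$ is a linear combination of $z^a,\dots,z^b$ and is orthogonal to each of them in $L^2(\psi)$. So $g=0$.
\end{enumerate}
This contradiction proves the lemma.
\end{proof}

\begin{thm}\label{thm:main}
Assume [Lin1] and [Lin2].
\begin{enumerate}
\item[(i)] If [Spec1]--[Spec3] hold, then $\tb$ is asymptotically normal along every design with $h_T\to0$.
\item[(ii)] Assume also [Lin3]. If one of [Spec1]--[Spec3] fails, then there is a bounded scalar sequence $\{x_t\}_{t\ge1}$ with $\sum x_t^2=\infty$ along which $\tb$ is not asymptotically normal. When $\sum\eta_k^2<\infty$, it can be chosen to satisfy all of [Gren1]--[Gren4].
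\end{enumerate}
Thus, under [Lin3], [Spec1]--[Spec3] are necessary and sufficient for asymptotic normality along all designs with $h_T\to0$.
\end{thm}

\begin{proof}
(i) Represent the contrast in \eqref{eq:AN} by $w_T$ as in \eqref{eq:contrast}, and scale it so that $\|w_T\|_\varphi=1$. The vector $\La_Tw_T$ lies in the column space of $\X$. The Cauchy--Schwarz inequality, Bessel's inequality and [Spec2] give
\begin{equation}\label{eq:lev}
\|\La_Tw_T\|_\infty^2\le h_T\|\La_Tw_T\|_2^2\le h_T\int\psi^2|w_T|^2\dd m\le2\pi Ch_T\to0 .
\end{equation}
By Lemma~\ref{lem:core}, $\|\Theta w_T\|_*\to0$. Now apply \eqref{eq:dictionary} and Lemma~\ref{lem:clt}(i).

(ii) Let $\mathcal{P}$ be the set of polynomials in $z$ with real coefficients. For non-zero $w\in\mathcal{P}$, put
\[
\kappa(w)=\|\Theta w\|_*/\|w\|_\varphi .
\]
Since $\|\Theta w\|_*\le\|w\|_\varphi$, the function $\kappa$ is continuous for $\|\cdot\|_\varphi$. Write $x_{[T]}$ for the first $T$ terms of a sequence $x$. By Lemma~\ref{lem:clt}(ii), normality fails along $x$ as soon as
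\begin{equation}\label{eq:goal}
\inf_n\kappa\big(\La_{T_n}^{-1}x_{[T_n]}\big)>0\qquad\text{for some }T_n\to\infty .
\end{equation}

If $\sum\eta_k^2=\infty$, take $x_t=\eta_{t-1}$. This sequence is bounded and not square summable, and $\La_T^{-1}x_{[T]}$ is the polynomial $1$ for every $T$. So \eqref{eq:goal} holds.

For the rest of the proof, assume that $\sum\eta_k^2<\infty$, that is, $\psi\in L^2$. Then $\La_\infty$ maps $\mathcal{P}$ into $\ell^2$. We say that we are in \emph{Case A} if [Spec2] fails, and in \emph{Case B} if it holds.

\emph{Step 1: polynomials concentrated at one frequency.} There are $\omega_0\in[0,\pi]$ and $q_n\in\mathcal{P}$ such that, with $D=1-2z\cos\omega_0+z^2$,
\begin{equation}\label{eq:q}
\|\psi q_n\|_{L^2}=1,\qquad\|D\psi q_n\|_{L^2}\to0,\qquad\text{and, in Case A,}\quad\|q_n\|_\varphi\to0 .
\end{equation}

To see this, let $B_n=\{\psi^2>n\varphi\}$ in Case A and $B_n=\{\psi>0\}$ in Case B. These sets are symmetric and have positive measure. Choose an interval $J_n\subset[0,\pi]$ of length at most $1/n$ such that $A_n=B_n\cap(J_n\cup-J_n)$ has positive measure. Along a subsequence, the $J_n$ shrink to a point $\omega_0$. Since $D$ vanishes at $\pm\omega_0$, the functions $\mathbf{1}_{A_n}/\|\psi\mathbf{1}_{A_n}\|_{L^2}$ have the properties in \eqref{eq:q}.

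Each of these functions is bounded, real and even. Its Fej\'er means therefore have real coefficients, and converge to it boundedly a.e., hence in $L^2(\varphi+\psi^2)$. Take a close enough Fej\'er mean, renormalize it, and multiply it by a power of $z$. This gives $q_n$.

\emph{Step 2: an approximate kernel.} In Case B, there are $\delta>0$ and $p_n\in\mathcal{P}$ such that
\begin{equation}\label{eq:p}
\|p_n\|_\varphi=1,\qquad\|\Theta p_n\|_*\ge\delta,\qquad\|\La_\infty p_n\|_2\to0 .
\end{equation}

We first find a bounded sequence $g_n$ in $\Ha^2(\varphi)$ with $\liminf\|\Theta g_n\|_*>0$ and $\|\La_\infty g_n\|_2\to0$. There are three possibilities.
\begin{itemize}
\item If $\log\varphi\notin L^1$, then $\Ha^2(\varphi)=L^2(\varphi)$ by Lemma~\ref{lem:hardy}(iii). Take $g_n=z^{-n}$. Then $\|\Theta g_n\|_*=\max_i|\theta_i|$ and $\|\La_\infty g_n\|_2^2=\sum_{k\ge n}\eta_k^2$.
\item If $\log\varphi\in L^1$ and $\psi$ vanishes on a set $A$ of positive measure, let $g_n$ be $z^n$ times the $n$th Fej\'er mean of $\mathbf{1}_A$. Then $\|\psi g_n\|_{L^2}\to0$ and $\|\Theta g_n\|_*\to\|\Theta\mathbf{1}_A\|_*>0$.
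\item If [Spec1] holds and [Spec3] fails, Lemma~\ref{lem:kernel} gives a non-zero $g\in\Ha^2(\varphi)$ with $\La_\infty g=0$. Take $g_n=g$.
\end{itemize}
By [Spec2], $\La_\infty$ is bounded from $L^2(\varphi)$ to $\ell^2$. So we may replace $g_n$ by a polynomial $p_n'+\iota p_n''$, with $p_n',p_n''\in\mathcal{P}$. As $\Theta$ and $\psi$ have real Fourier coefficients, both parts are bounded in $L^2(\varphi)$, and their images under $\La_\infty$ tend to zero. Keep the part $p$ with the larger value of $\|\Theta p\|_*$, and normalize it. Its norm is bounded away from zero because $\|p\|_\varphi\ge\|\Theta p\|_*$. This gives \eqref{eq:p}.

\emph{Step 3: adding one block to the regressor.} For a sequence $y$, let $(\mathcal{D}y)_t=y_{t+2}-2y_{t+1}\cos\omega_0+y_t$. Then $\|\mathcal{D}y\|_2\le4\|y\|_2$, and $\|\mathcal{D}\La_\infty v\|_2\le\|D\psi v\|_{L^2}$ for $v\in\mathcal{P}$. Put $\kappa_0=\kappa(1)/2$ in Case A and $\kappa_0=\delta/2$ in Case B. In both cases some $w\in\mathcal{P}$ has $\kappa(w)>\kappa_0$.

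We claim that for each such $w$, each $T$ and each $\varepsilon>0$, there is $v\in\mathcal{P}$ such that $\kappa(w+v)>\kappa_0$ and such that $y=\La_\infty v$ satisfies
\begin{equation}\label{eq:block}
\big|\|y\|_2-1\big|<\varepsilon,\qquad\|y_{[T]}\|_2<\varepsilon,\qquad\|\mathcal{D}y\|_2<\varepsilon .
\end{equation}

The $t$th term of $\La_\infty(z^Lq_n)$ is $\widehat{\psi q_n}(t-1-L)$. By \eqref{eq:q}, this sequence satisfies \eqref{eq:block} if first $n$ and then $L$ are taken large. In Case A, take $v=z^Lq_n$. Its norm $\|v\|_\varphi=\|q_n\|_\varphi$ can be made arbitrarily small, so $\kappa(w+v)>\kappa_0$ by continuity.

In Case B, fix such $n$ and $L$, let $K=\|w+z^Lq_n\|_\varphi$, and take $v=z^Lq_n+Mp_j$. For a large enough $M$ and all $j$,
\[
\kappa(w+v)\ge\frac{M\delta-K}{M+K}>\kappa_0 .
\]
With $M$ fixed, \eqref{eq:p} shows that \eqref{eq:block} still holds for large $j$. The claim is proved.

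\emph{Step 4: the regressor.} Start from $w_0\in\mathcal{P}$ with $\kappa(w_0)>\kappa_0$. Choose $T_0>\deg w_0$ and set $y^{(0)}=\La_\infty w_0$. Suppose that $w_{n-1}$ and $T_{n-1}>\deg w_{n-1}$ have been chosen, with $\kappa(w_{n-1})>\kappa_0$. By continuity, there is $\gamma_{n-1}>0$ such that
\begin{equation}\label{eq:stable}
\kappa\big(w_{n-1}+\La_{T_{n-1}}^{-1}e\big)>\kappa_0\qquad\text{for all }e\in\mathbb{R}^{T_{n-1}}\text{ with }\|e\|_2\le\gamma_{n-1}.
\end{equation}
Let $\varepsilon_n=2^{-n-1}\min(1,\gamma_0,\dots,\gamma_{n-1})$. Apply Step 3 to $(w_{n-1},T_{n-1},\varepsilon_n)$ to obtain $v_n$. Set $w_n=w_{n-1}+v_n$ and $y^{(n)}=\La_\infty v_n$. Finally, choose $T_n>\max(T_{n-1},\deg w_n)$ so that the part of $y^{(n)}$ beyond $T_n$ has $\ell^2$ norm less than $\varepsilon_n$.

Define $x=\sum_{n\ge0}y^{(n)}$. The series converges in each coordinate, by \eqref{eq:block}. For $n\ge1$, the restriction of $y^{(n)}$ to the block $(T_{n-1},T_n]$ has norm between $1/4$ and $2$, and the rest of $y^{(n)}$ has norm at most $2\varepsilon_n$. The blocks are disjoint, so $x$ is bounded and $x\notin\ell^2$. Moreover,
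\[
\|\mathcal{D}x\|_2\le4\|y^{(0)}\|_2+\sum_{n\ge1}\varepsilon_n<\infty .
\]
By Lemma~\ref{lem:gren}(ii), $x$ satisfies [Gren1]--[Gren4]. Lastly,
\[
\big\|x_{[T_n]}-\La_{T_n}w_n\big\|_2\le\sum_{j>n}\big\|y^{(j)}_{[T_n]}\big\|_2\le\sum_{j>n}\varepsilon_j\le\gamma_n .
\]
So \eqref{eq:stable} yields \eqref{eq:goal}.
\end{proof}

For an individual design, [Spec2] can be relaxed to integrability. The leverage is then replaced by
\[
\lambda_T=\max_{t\in[T]}\mathbf{x}_t^\top\mathbf{M}_T^{-1}\mathbf{x}_t,\qquad
\mathbf{M}_T=\X^\top\La_T^{-1}\Si_T\La_T^{-1}\X .
\]

\begin{thm}\label{thm:design}
Assume [Lin1], [Lin2], [Spec1] and [Spec3], and that $f_v^2/f_u$ is integrable. Then $\tb$ is asymptotically normal along every design with $\lambda_T\to0$. Under [Lin3], it is asymptotically normal along no other design.
\end{thm}

\begin{proof}
In \eqref{eq:contrast}, $\|w\|_\varphi^2=\mathbf{b}^\top\mathbf{M}_T\mathbf{b}$. By the Cauchy--Schwarz inequality and its equality case,
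\[
\lambda_T=\max\big\{\|\La_Tw\|_\infty^2:\ w=\La_T^{-1}\X\mathbf{b},\ \|w\|_\varphi=1\big\}.
\]
If $\lambda_T\to0$, then Lemmas~\ref{lem:core} and~\ref{lem:clt}(i) give \eqref{eq:AN}. Conversely, apply \eqref{eq:AN} to contrasts whose weights $w_T$ attain the maximum. Lemma~\ref{lem:clt}(ii) gives $\|\Theta w_T\|_*\to0$, and Lemma~\ref{lem:core} gives $\lambda_T\to0$.
\end{proof}

We now return to the normalization $\mathbf{S}_T$. The limit may be singular here, so $f_u$ needs no lower bound. We use two assumptions.
\begin{description}
\item[{[Cov1]}] The functions $1/f_v$ and $f_u/f_v$ are essentially bounded.
\item[{[Cov2]}] The functions $1/f_v$ and $f_u/f_v^2$ have bounded, non-negative, even Borel versions that are continuous $(\operatorname{tr}\mathbf{H})$-a.e. With these versions, $\int f_v^{-1}\dd\mathbf{H}$ is non-singular.
\end{description}

\begin{thm}\label{thm:spectral}
Under [Gren1]--[Gren4], [Lin1], [Lin2], [Cov1] and [Cov2], the convergence \eqref{eq:classical} holds, with $\mathbf{C}_v$ computed from the versions in [Cov2].
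\end{thm}

\begin{proof}
Let $\alpha$ and $\zeta$ be the given versions of $1/\psi$ and $\varphi/\psi^2$. Fix $\mathbf{b}\in\mathbb{R}^d$, and put $\xi_T=\Z\mathbf{b}$ and $w_T=\La_T^{-1}\xi_T$. By Lemma~\ref{lem:gren}(i), $\|\xi_T\|_*\to0$. By [Gren3], the Fourier coefficients of the measures $\mathrm{d}\mu_T=|\xi_T|^2\dd m$ converge to those of $\mu=\mathbf{b}^\top\mathbf{H}\mathbf{b}$. Hence $\int g\dd\mu_T\to\int g\dd\mu$ for every bounded Borel $g$ that is continuous $\mu$-a.e.

We first prove that
\begin{equation}\label{eq:approx}
\|w_T-\alpha\xi_T\|_\psi\to0 .
\end{equation}
By \eqref{eq:dictionary}, $w_T$ is the orthogonal projection in $L^2(\psi)$ of $\alpha\xi_T$ onto the polynomials of degree less than $T$. So it suffices to approximate $\alpha\xi_T$ by such a polynomial.

Given $\varepsilon>0$, there is a smooth $p$ with $0\le p\le\alpha$ and $\int(\alpha-p)\dd\mu<\varepsilon$. Indeed, the continuous functions
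\[
\alpha_n(\omega)=\inf_{\omega'}\big\{\alpha(\omega')+n|e^{\iota\omega}-e^{\iota\omega'}|\big\}\le\alpha(\omega)
\]
increase to $\alpha$ at its continuity points, and a fine enough mollification of $\max(\alpha_n-1/n,0)$ lies between $\max(\alpha_n-2/n,0)$ and $\alpha_n$. Since $\psi(\alpha-p)^2\le\alpha-p$ a.e.,
\[
\limsup_T\|(\alpha-p)\xi_T\|_\psi^2\le\int(\alpha-p)\dd\mu<\varepsilon .
\]
The Fourier coefficients of $p\xi_T$ outside $\{0,\dots,T-1\}$ have absolute sum at most $\|\xi_T\|_*\sum_k|k||\hat p(k)|$, which tends to zero. Deleting them changes $p\xi_T$ by $o(1)$ uniformly, hence in $L^2(\psi)$. This proves \eqref{eq:approx}.

By [Cov1], \eqref{eq:approx} also holds in $L^2(\varphi)$. Therefore $\|w_T\|_\psi^2\to\int\alpha\dd\mu$ and $\|w_T\|_\varphi^2\to\int\zeta\dd\mu$. The matrices $\mathbf{A}=\int\alpha\dd\mathbf{H}$ and $\mathbf{B}=\int\zeta\dd\mathbf{H}$ are real and symmetric, because $\alpha$ and $\zeta$ are even. As $\mathbf{b}$ is arbitrary,
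\[
\Z^\top\La_T^{-1}\Z\to\mathbf{A},\qquad\var(\Z^\top\La_T^{-1}\uu)\to\mathbf{B}.
\]

The pair $(f_v,f_v)$, with transfer function $\sqrt\psi$, satisfies the hypotheses of Lemma~\ref{lem:core}. Hence $\|\sqrt\psi\,w_T\|_*\to0$. Lemma~\ref{lem:mult}, with the bounded multiplier $\Theta/\sqrt\psi$, gives $\|\Theta w_T\|_*\to0$. By Lemma~\ref{lem:clt}(i) and the Cram\'er--Wold device, $\Z^\top\La_T^{-1}\uu\law\mathrm{N}(\mathbf{0},\mathbf{B})$. Since $\mathbf{A}^{-1}\mathbf{B}\mathbf{A}^{-1}=\mathbf{C}_v$, Slutsky's theorem gives \eqref{eq:classical}.
\end{proof}

\section{Discussions and remarks}

\subsection{Notes on the assumptions}

Under [Gren1]--[Gren4], conditions [Cov1] and [Cov2] hold whenever $f_u$ is continuous and [Ngu3] holds. Theorem~\ref{thm:spectral} therefore contains Theorem~1 of Nguyen (2019). It removes [Ngu4], the independence of the innovations, the absolute summability of the $\theta_i$, and the positivity of $f_u$. It also allows poles of $f_v$, and poles of $f_u$ that are no stronger.

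If $f_v$ is bounded away from zero, then [Spec2] implies [Spec1] and [Spec3]. In particular, under [Ngu3], the conditions of Theorem~\ref{thm:main} reduce to $\operatorname{ess\,inf}f_u>0$. In general, none of the three can be omitted. Only [Spec1] fails for $f_u=f_v=e^{-1/|\omega|}$, and only [Spec2] fails for $f_u=f_v=|\omega|^{-1/2}$.

Only [Spec3] fails in the following example. Let $U_t=E_{t+1}-2E_t+E_{t-1}$, $\psi=|1-z|^2$ and $x_t=1$, so that $\varphi=\psi^2$. The function $G=1/(1-z)$ violates [Spec3]. The solution of $\La_Tw=x_{[T]}$ is $w_t=t(T+1-t)/2$, which gives
\[
\tilde\beta_T-\beta=\frac{12}{T(T+1)(T+2)}\Big\{\frac T2(E_0+E_{T+1})-\sum_{t=1}^TE_t\Big\}.
\]
Under [Lin3], $T^2(\tilde\beta_T-\beta)\law6(E_0+E_1)$, which is not normal. Here $\lambda_T\to0$ by \eqref{eq:lev}, so [Spec3] is needed in Theorem~\ref{thm:design} as well.

The regressor in Theorem~\ref{thm:main}(ii) always satisfies [Gren1], [Gren2] and [Gren4]. We have established [Gren3] for it only when $\sum\eta_k^2<\infty$, which includes every bounded $f_v$.

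For power singularities, such as those of fractional, seasonal and over-differenced models, the conditions are explicit. We write $f\asymp g$ if $f/g$ is essentially bounded away from zero and infinity.

\begin{cor}
Let $z_1,\dots,z_J$ be distinct points of the circle, and suppose that
\[
f_u\asymp\prod_{j}|z-z_j|^{2a_j},\qquad f_v\asymp\prod_{j}|z-z_j|^{2b_j},\qquad a_j,b_j>-1/2 .
\]
Then [Spec1]--[Spec3] hold if and only if
\[
a_j\le2b_j\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j=1}^J\lceil a_j-b_j-1/2\rceil\le0 .
\]
\end{cor}

\begin{proof}
Condition [Spec1] holds, and [Spec2] is the first requirement. Put $n_j=\lceil a_j-b_j-1/2\rceil$ and $n=\sum_jn_j$, and define
\[
Q=\prod_j(1-\overline{z_j}z)^{n_j},\qquad P=\prod_j(1-\overline{z_j}z).
\]
These functions are outer. On the circle, $\overline Q$ and $\overline P$ are constant multiples of $z^{-n}Q$ and $z^{-J}P$. Also $r/|Q|^2\asymp\prod_j|z-z_j|^{e_j}$, with each $e_j\in(-1,1]$.

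If $n\ge1$, then $G=1/Q$ violates [Spec3]. Let $n\le0$, and let $G\in L^2(r)\cap\Sm$ with $\overline G\in z\Sm$. Then $F=PQG$ satisfies $\int|F|^2|P|^{-1}\dd m<\infty$. By Lemma~\ref{lem:hardy}(i), $F\in\Ha^2$ and $\overline F\in z^{1-J-n}\Ha^2\subset z^{1-J}\Ha^2$. So $F$ is a polynomial of degree less than $J$. Finiteness of the integral forces $F(z_j)=0$ for all $j$. Hence $F=0$ and $G=0$.
\end{proof}

For example, let $f_u\asymp|\omega|^{-2d_u}$ and $f_v\asymp|\omega|^{-2d_v}$, with memory parameters $d_u,d_v<1/2$. The conditions of Theorem~\ref{thm:main} become
\[
d_u\ge\max(2d_v,\ d_v-1/2).
\]
With several singularities, the criterion is not local in frequency. For $\varphi=|1-z|^4$, we saw that normality fails with $\psi=|1-z|^2$. It holds with $\psi=|1-z|^2|1+z|^2$, although the extra zero lies at a different frequency.

\subsection{The best linear unbiased estimator}

When $f_v=f_u$, the ratio $r$ is constant, and Theorem~\ref{thm:design} takes a simple form. Its hypothesis holds for every one-sided filter in [Lin1], by Lemma~\ref{lem:hardy}(i).

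\begin{cor}
Assume [Lin1] and [Lin2], and that $\log f_u$ is integrable. The BLUE is asymptotically normal if, and under [Lin3] only if,
\[
\max_{t\in[T]}\var(\mathbf{x}_t^\top\tb)\to0 .
\]
This condition holds for every design with $h_T=O(1/T)$.
\end{cor}

\begin{proof}
Here $f_v^2/f_u=f_u$ is integrable and $\mathbf{M}_T^{-1}=\var(\tb)$, so Theorem~\ref{thm:design} gives the first statement. The entries of $\X(\X^\top\X)^{-1}\X^\top$ are bounded in modulus by $h_T$. Comparing the BLUE with OLS through the Gauss--Markov theorem, we obtain
\[
\var(\mathbf{x}_t^\top\tb)\le h_T^2\,T\sum_{|k|<T}|\hat\varphi(k)| .
\]
The sum is $o(T)$ by the Riemann--Lebesgue lemma.
\end{proof}

Thus the BLUE of a mean, of a polynomial trend of fixed degree, or of a fixed trigonometric trend is asymptotically normal for all such errors, whatever the zeros and poles of $f_u$.

\subsection{Feasible generalized least squares}

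Nguyen (2019, Sec.~3.2) treats estimated autoregressive working models, and conjectures an extension to parametric families with banded inverse covariance matrices. For smooth families, a standard equicontinuity argument extends Theorem~\ref{thm:spectral} without any band structure. It applies, for example, to stationary and invertible autoregressive moving average models.

\begin{cor}
Let the assumptions of Theorem~\ref{thm:spectral} hold with $f_v=f_{\tau_0}$, a member of a family of SDFs indexed by $\tau\in\mathbb{R}^l$. Suppose that $\tau\mapsto f_\tau/f_v$ is a $C^k$ map into $L^\infty$ near $\tau_0$, with $k>l/2$. If $\hat\tau_T\to\tau_0$ in probability, then \eqref{eq:classical} holds for $\tb(f_{\hat\tau_T})$.
\end{cor}

\begin{proof}
Let $\La_T[f]$ be the Toeplitz matrix of $f$. For real even $g$, a comparison of quadratic forms shows that $\La_T^{-1/2}\La_T[gf_v]\La_T^{-1/2}$ has operator norm at most $\|g\|_{L^\infty}$. Let $\mathbf{K}_T(\tau)$ be this matrix for $g=f_\tau/f_v$, so that $\mathbf{K}_T(\tau_0)=\mathbf{I}$. On a fixed small ball around $\tau_0$, the matrix $\mathbf{K}_T^{-1}$ and its derivatives up to order $k$ are then bounded uniformly in $T$.

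The matrices $\mathbf{Q}_T=\La_T^{-1/2}\Z$ and $\var(\La_T^{-1/2}\uu)$ are bounded in operator norm, by [Cov1]. Hence the random function
\[
\tau\mapsto\Z^\top\La_T[f_\tau]^{-1}\uu=\mathbf{Q}_T^\top\mathbf{K}_T(\tau)^{-1}\La_T^{-1/2}\uu
\]
has a squared $W^{k,2}$ norm on the ball whose expectation is bounded in $T$. By the Sobolev embedding theorem, its H\"older norm of some fixed positive order is bounded in probability. The function $\tau\mapsto\mathbf{Q}_T^\top\mathbf{K}_T(\tau)^{-1}\mathbf{Q}_T$ is Lipschitz, uniformly in $T$. Replacing $\tau_0$ by $\hat\tau_T$ thus changes both functions by $o_{\mathbb{P}}(1)$, and Slutsky's theorem applies.
\end{proof}

\section*{Appendix}

We collect the auxiliary results used above. References for the classical ones follow the last proof.

\begin{lem}\label{lem:hardy}
Let $\rho\ge0$ be integrable.
\begin{enumerate}
\item[(i)] The class $\Sm$ is an algebra and is closed under division by outer functions. For $p=1,2$, $\Sm\cap L^p=\Ha^p$. Every non-zero $g\in\Sm$ has $\log|g|\in L^1$.
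\item[(ii)] If $\log\rho\in L^1$, there is an outer $O\in\Ha^2$ with $|O|^2=\rho$, and $\Ha^2(\rho)=O^{-1}\Ha^2=\Sm\cap L^2(\rho)$.
\item[(iii)] If $\log\rho\notin L^1$, then $\Ha^2(\rho)=L^2(\rho)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:kernel}
Assume [Spec1], and that $f_v^2/f_u$ is integrable. Then [Spec3] holds if and only if $\La_\infty$ is injective on $\Ha^2(\varphi)$.
\end{lem}

\begin{proof}
For $g\in L^2(\varphi)$, the Cauchy--Schwarz inequality gives $\psi g\in L^1$. So $\La_\infty g=0$ if and only if $\psi\overline g\in z\Ha^1$.

Suppose that a non-zero $g\in\Ha^2(\varphi)$ has this property. Both $g$ and $\psi\overline g$ are non-zero members of $\Sm$, so $\log\psi=\log|\psi\overline g|-\log|g|$ is integrable. Let $O$ be outer with $|O|^2=\psi$, and put $G=Og\in\Sm$. Then $\overline G=\psi\overline g/O\in z\Sm$ and $0<\|G\|_r=\|g\|_\varphi<\infty$. Thus [Spec3] fails.

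Conversely, let $G\ne0$ violate [Spec3]. The bound
\[
-\log\psi=\log(|G|^2r)-2\log|G|-\log\varphi\le|G|^2r-2\log|G|-\log\varphi,
\]
together with $\log\psi\le\psi$, shows that $\log\psi\in L^1$. With $O$ as before, $g=G/O$ is a non-zero member of $\Sm\cap L^2(\varphi)=\Ha^2(\varphi)$. Moreover, $\psi\overline g=O\overline G\in z\Sm\cap L^1=z\Ha^1$.
\end{proof}

\begin{lem}\label{lem:mult}
If $g_n$ is bounded in $L^2$ and $\|g_n\|_*\to0$, then $\|Fg_n\|_*\to0$ for every $F\in L^2$.
\end{lem}

\begin{proof}
For each trigonometric polynomial $F_0$,
\[
\|Fg_n\|_*\le\|g_n\|_*\sum_k|\hat F_0(k)|+\|F-F_0\|_{L^2}\|g_n\|_{L^2}.
\]
Let $n\to\infty$, and then let $F_0\to F$ in $L^2$.
\end{proof}

\begin{lem}\label{lem:clt}
Assume [Lin2]. Let $a_n\in\ell^2(\mathbb{Z})$ be real, and put $W_n=\sum_ka_{nk}E_k$.
\begin{enumerate}
\item[(i)] If $\|a_n\|_2\to s\ge0$ and $\|a_n\|_\infty\to0$, then $W_n\law\mathrm{N}(0,s^2)$.
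\item[(ii)] Under [Lin3], if $\|a_n\|_2=1$ and $W_n\law\mathrm{N}(0,1)$, then $\|a_n\|_\infty\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) At the cost of an $L^2$ error of $1/n$, we may assume that $a_n$ has finite support. The conditional variances of the summands add up to $\|a_n\|_2^2\to s^2$. For $\varepsilon>0$, the Lindeberg sum is at most
\[
\|a_n\|_2^2\,\sup_k\mathbb{E}\big[E_k^2\mathbf{1}\{\|a_n\|_\infty|E_k|>\varepsilon\}\big],
\]
which tends to zero by uniform integrability. These are the two hypotheses of the martingale central limit theorem.

(ii) Otherwise, $a_{nk_n}\to a\ne0$ along a subsequence. The remainder $W_n-a_{nk_n}E_{k_n}$ is independent of $E_{k_n}$ and has variance at most one, so it converges in law along a further subsequence. Then $\mathrm{N}(0,1)$ is the convolution of the law of $aE_0$ with another law. By Cram\'er's theorem, every convolution factor of a normal law is normal. This contradicts [Lin3].
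\end{proof}

\begin{lem}\label{lem:gren}
\begin{enumerate}
\item[(i)] Under [Gren1] and [Gren2], the entries of $\Z$ tend to zero uniformly. If [Gren4] also holds, then $h_T\to0$.
\item[(ii)] Let $x$ be a bounded real sequence with $x\notin\ell^2$ and $\mathcal{D}x\in\ell^2$, where $\mathcal{D}$ is as in the proof of Theorem~\ref{thm:main}. Then $x$ satisfies [Gren1]--[Gren4], with $\mathbf{R}(k)=\cos k\omega_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For any large $N$,
\[
\max_{t\le T}|x_{it}|/s_{iT}\le\max_{t\le N}|x_{it}|/s_{iT}+\sup_{t>N}|x_{it}|/s_{it}.
\]
Let $T\to\infty$, and then $N\to\infty$. The leverages of $\X$ and $\Z$ agree, and $(\Z^\top\Z)^{-1}$ is bounded under [Gren4].

(ii) Conditions [Gren1], [Gren2] and [Gren4] are immediate. The measures $\mathrm{d}\mu_T=|x_{[T]}(z)|^2\dd m/\|x_{[T]}\|_2^2$ are symmetric probability measures. All but four coefficients of the polynomial $Dx_{[T]}$ are terms of $\mathcal{D}x$, and those four are bounded. By Parseval's identity, $\int|D|^2\dd\mu_T\to0$. Every weak limit point of $\mu_T$ is therefore symmetric and supported on $\{\pm\omega_0\}$. Hence
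\[
\|x_{[T]}\|_2^{-2}\sum_{t\le T-k}x_tx_{t+k}=\int z^k\dd\mu_T\to\cos k\omega_0 .\qedhere
\]
\end{proof}

Lemma~\ref{lem:hardy} gathers the canonical factorization theorem and theorems of Smirnov, Beurling and Szeg\H{o}; see Duren (1970, Chs.~2 and~7) and Hoffman (1962, Ch.~4). Lemmas~\ref{lem:clt} and~\ref{lem:gren}(i) are standard. The martingale central limit theorem is Corollary~3.1 of Hall and Heyde (1980), and Cram\'er's theorem is in Feller (1971, Sec.~XV.8).

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadir, K. M., Distaso, W., Giraitis, L. and Koul, H. L. (2014). Asymptotic normality for weighted sums of linear processes. \emph{Econometric Theory} 30, 252--284.
\item Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. \emph{Econometrica} 41, 723--732.
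\item Bloomfield, P., Jewell, N. P. and Hayashi, E. (1983). Characterizations of completely nondeterministic stochastic processes. \emph{Pacific J. Math.} 107, 307--317.
\item Caron, E. (2019). Asymptotic distribution of least square estimators for linear models with dependent errors. \emph{Statistics} 53. arXiv:1806.05287.
\item Caron, E. and Dede, S. (2018). Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. \emph{Math. Methods Statist.} 27. arXiv:1710.05963.
\item Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. \emph{Ann. Statist.} 23, 1029--1047.
\item Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. \emph{Ann. Math. Statist.} 34, 447--456.
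\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\item Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. \emph{Ann. Math. Statist.} 25, 252--272.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 2054--2080.
\item Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26, 157--170.
\item Hannan, E. J. (1979). The central limit theorem for time series regression. \emph{Stochastic Process. Appl.} 9, 281--289.
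\item Hoffman, K. (1962). \emph{Banach Spaces of Analytic Functions}. Prentice-Hall.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\item Ibragimov, I. A. and Rozanov, Y. A. (1978). \emph{Gaussian Random Processes}. Springer.
\item Nguyen, H. D. (2019). Asymptotic normality of the time-domain generalized least squares estimator for linear regression models. arXiv:1902.03347.
\item Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} 25, 443--456.
\item Rabinovich, V., Roch, S. and Silbermann, B. (2004). \emph{Limit Operators and Their Applications in Operator Theory}. Birkh\"auser.
\item Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. \emph{Ann. Statist.} 25, 77--104.
\item Sarason, D. (1978). \emph{Function Theory on the Unit Circle}. Virginia Polytechnic Institute and State University.
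\item Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. \emph{Ann. Statist.} 19, 158--177.
\end{list}

\end{document}
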